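# On Stochastic Gradient Descent for Class-Posterior Probability Estimation: Even the Perceptron Learns the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a loss can be used to estimate class-posterior probabilities is usually decided from its risk minimizer. By this criterion the focal loss can be used, after a closed-form transformation, while the hinge and perceptron losses cannot. In this paper, we show that this obstruction disappears when one uses the classifiers visited by stochastic gradient descent (SGD). We first prove that for kernel SGD with a non-decaying step size, the time-averaged gradient of the conditional risk tends to zero as a function of the input, and not only in parameter space. From this we derive a parameter-free transformation that recovers the class-posterior probability from the successive scores at a test input. It applies to the cross-entropy, hinge, Weston–Watkins, Crammer–Singer, and perceptron losses, with any number of classes. It requires class probabilities bounded away from zero and, for nonsmooth losses, a non-atomicity condition. A simple randomization of the training removes both requirements. In particular, the vote shares of the kernel perceptron converge to the class-posterior probability, and the voted perceptron is Bayes-consistent without regularization or tuning.

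## 1 Introduction

The loss used to train a classifier is widely believed to determine what can be read from its scores. The standard analysis examines the minimizer of the risk over all functions. If this minimizer gives the Bayes-optimal decision, the loss is classification-calibrated (Bartlett et al., 2006a). If it equals the class-posterior probability, the loss is strictly proper. Charoenphakdee et al. (2021) showed that the focal loss lies in between. It is not strictly proper, but the optimality condition of its risk can be solved for the posterior, which gives a closed-form correction. Bao and Charoenphakdee (2025) extended such corrections to other improper losses.

This approach has a limit, which Charoenphakdee et al. (2021) illustrate with the hinge loss. Its risk minimizer records only which class is more likely (Lin, 2002), so no correction exists. Support vector machines are therefore regarded as unsuitable for probability estimation (Bartlett et al., 2006b; Bartlett and Tewari, 2007), and consistent hinge-based estimators train many reweighted machines (Wang et al., 2008; Zeng and Zhang, 2022). The perceptron loss is more extreme still, since its risk is minimized by the zero function.

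However, SGD with a constant step size does not settle at a minimizer. Its scores keep fluctuating, and the time they spend on each side of a kink of the loss may carry information. This suggests solving the optimality condition for the posterior after averaging it over time. The difficulty is that the known guarantees concern the average gradient in parameter space, whereas we need it to vanish at the test input. Our contributions are the following:

- In Sec. 3, we prove that the time-averaged gradient of the conditional risk tends to zero in $L^1$ (Thm. 2). We do not assume that the step size is small, that a risk minimizer exists in the model, or that the iterates have a stationary distribution.
- In Sec. 4, we give a transformation $\boldsymbol\Psi$ that recovers the class-posterior probability from the iterates (Thm. 4), including for losses that are not classification-calibrated. With randomized labels and step sizes, it is consistent for every distribution on $\mathbb R^d\times\{1,\dots,K\}$ (Cor. 5).
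- In Sec. 5, we deduce that the voted perceptron of Freund and Schapire (1999) estimates the posterior and attains the Bayes risk (Cor. 6). We also prove a polynomial rate on the sphere (Thm. 7).

## 2 Preliminaries

In this section, we fix notation and describe the losses and the algorithm.

### 2.1 Multiclass classification

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{1,\dots,K\}$. The examples $(x_t,y_t)$, $t\ge0$, are independent copies of a test pair $(x,y)$. We write $\mu$ for the law of $x$ and $\eta_y(x)=p(y\mid x)$ for the class-posterior probability. The vector $\eta(x)$ lies in the simplex $\Delta^K$. We denote the $y$-th coordinate vector by $e_y$, the Euclidean norm by $|\cdot|$, the $\ell_1$ norm by $|\cdot|_1$, and the inner product of $L^2(\mu)$ by $\langle\cdot,\cdot\rangle_\mu$.

### 2.2 Surrogate loss

Scores take values in $V=\{z\in\mathbb R^K:\sum_j z_j=0\}$. The predicted class $\hat y(z)$ is the smallest index of a largest entry of $z$.

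A loss $\ell:V\times\mathcal Y\to[0,\infty)$ is assumed to be convex and uniformly Lipschitz in $z$. We fix a measurable subgradient $g(z,y)\in V$, and let $G(z)$ be the $K\times K$ matrix whose $y$-th row is $g(z,y)^\top$. Its rows sum to zero. The pointwise conditional risk is
$$W_x(z)=\mathbb E[\ell(z,y)\mid x].$$

**Definition 1 (Admissible loss).** A loss is *admissible* if the following two conditions hold.

1. $G_{yj}(z)\ge0$ for $j\ne y$, and there is $c>0$ such that $G_{y,\hat y(z)}(z)\ge c$ whenever $y\neq\hat y(z)$.
2. The loss is differentiable or of *hinge type*. The latter means that $g$ takes finitely many values and that $\ell$ is differentiable outside finitely many hyperplanes $\{z_i-z_j=b\}$.

The first condition says that an update never raises the score of a wrong class, and that it lowers the predicted class after a mistake. The following losses are admissible. Here $q=\operatorname{softmax}(z)$, and $j(y)$ is the smallest index maximizing $z_j$ over $j\neq y$.

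| Loss | $\ell(z,y)$ | $g(z,y)$ | $c$ |
|---|---|---|---|
| Cross-entropy | $-\log q_y$ | $q-e_y$ | $1/K$ |
| Weston and Watkins (1999) | $\sum_{j\ne y}(1-z_y+z_j)_+$ | $\sum_{j\ne y}\mathbf 1_{[z_y-z_j<1]}(e_j-e_y)$ | $1$ |
| Crammer and Singer (2001) | $(1-z_y+z_{j(y)})_+$ | $\mathbf 1_{[z_y-z_{j(y)}<1]}(e_{j(y)}-e_y)$ | $1$ |
| Perceptron | $\max_jz_j-z_y$ | $e_{\hat y(z)}-e_y$ | $1$ |

For $K=2$, the second and third losses are the usual hinge loss. For $K\ge3$, neither is classification-calibrated (Tewari and Bartlett, 2007).

### 2.3 Kernel stochastic gradient descent

Let $k$ be a measurable positive semidefinite kernel with $k(x,x)\le1$, and write $k_x=k(x,\cdot)$. Throughout, its reproducing kernel Hilbert space $H$ is separable and dense in $L^2(\mu)$. The Gaussian kernel has this property for every $\mu$ on $\mathbb R^d$ (Steinwart and Christmann, 2008, Thm. 4.63). Let $\mathbf H$ be the corresponding space of $V$-valued functions, with norm $\|\cdot\|$.

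One-pass SGD is the recursion
$$f_0=0,\qquad f_{t+1}=f_t-\alpha_t\,g(f_t(x_t),y_t)\,k_{x_t}.\tag{1}$$
The step sizes $\alpha_t$ are positive, bounded, i.i.d., and independent of the data, with mean $\alpha$. The main case is a constant step $\alpha_t=\alpha$ of any size. Neither the kernel nor the law of the steps depends on the number of iterations $T$.

## 3 SGD balances the gradient input by input

In this section, we prove our main technical result. The label space may be any standard Borel space and $V$ any finite-dimensional Euclidean space, provided that $\mathbb E\,\ell(0,y)<\infty$.

Define
$$r_t(x)=\int g(f_t(x),y)\,p(\mathrm dy\mid x),\qquad \bar r_T=\frac1T\sum_{t<T}r_t .$$
The vector $r_t(x)$ is a subgradient of $W_x$ at $f_t(x)$. Summing Eq. (1) shows that for every $u\in\mathbf H$,
$$\mathbb E\,|\langle \bar r_T,u\rangle_\mu|\le C\|u\|/\sqrt T\tag{2}$$
(see Lem. 9). Statements of this kind are known. They appear as moment matching for herding and the voted perceptron (Gelfand et al., 2010), as primal recovery in dual subgradient methods (Nedić and Ozdaglar, 2009), and as gradient equilibrium in online learning (Angelopoulos et al., 2025).

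Eq. (2) gives only weak convergence, which does not suffice for probability estimation. A $\{0,1\}$-valued function with very fine stripes can nearly match any fixed collection of moments of $\eta$ and still be far from $\eta$ at every input. The next theorem shows that SGD does not behave in this way (its proof is given in Appx. A.3).

**Theorem 2.** *Suppose that the following conditions hold.*

*(a) There are $c_0>0$ and $b_0\in L^1(\mu)$ such that $W_x(z)\ge c_0|z|-b_0(x)$ for all $z$ and almost all $x$.*

*(b) There is a closed, possibly empty, set $N\subset V$ such that $W_x$ is differentiable outside $N$ for almost all $x$, and*
$$\lim_{\delta\to0}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big(\operatorname{dist}(f_t(x),N)<\delta\big)=0.\tag{3}$$

*Then*
$$\lim_{T\to\infty}\mathbb E\int|\bar r_T(x)|\,\mu(\mathrm dx)=0.$$

Condition (b) is automatic for differentiable losses. We verify it for hinge-type losses in Lem. 11.

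The closest earlier work is Babichev and Bach (2018). For exponential-family likelihoods, they proposed averaging the predictions of constant-step SGD, and argued that this average is optimal in infinite-dimensional models. Their argument takes expectations under a stationary distribution of the iterates. Such a distribution need not exist on $\mathbf H$. For the cross-entropy loss, stationarity would force $\eta=\mathbb E[\operatorname{softmax}(f)]$, which is impossible if $k$ is continuous and $\eta$ has no continuous version. Thm. 2 requires no stationary distribution, and it also covers improper and nonsmooth losses.

The idea of the proof is as follows. Nearby inputs receive nearly the same updates, so over a long time window their scores differ by a nearly constant offset. They therefore see the same convex function, namely the conditional risk smoothed by their common fluctuations. If their average gradients differed, convexity would force the window-averaged iterate to lose squared norm at a fixed rate. We show that the sampling noise cannot replace this loss. The last step adapts the monotonicity method of Minty (1963).

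## 4 Recovering class-posterior probability from the iterates of SGD

In this section, we define the transformation and prove that it is consistent.

### 4.1 Proposed transformation $\boldsymbol\Psi$

For a test input $x$, let
$$\bar G_T(x)=\frac1T\sum_{t<T}G(f_t(x)).$$
This matrix depends only on the scores at $x$. All of these scores can be computed with the same $T$ kernel evaluations that give $f_T(x)$.

Since $\bar r_T(x)=\bar G_T(x)^\top\eta(x)$, Thm. 2 says that $\eta(x)$ nearly solves a known linear system. This system is uniformly well conditioned (see Appx. A.4).

**Proposition 3.** *Let the loss be admissible, and let $\bar G$ be an average of finitely many matrices $G(z)$. There is a unique vector $\boldsymbol\Psi(\bar G)\in\Delta^K$ with $\bar G^\top\boldsymbol\Psi(\bar G)=0$. For every $v\in\Delta^K$,*
$$|\boldsymbol\Psi(\bar G)-v|_1\le c^{-1}|\bar G^\top v|_1 .$$

Our estimator is
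$$\hat\eta_T(x)=\boldsymbol\Psi\big(\bar G_T(x)\big).\tag{4}$$
It is the stationary distribution of the Markov chain on the classes with generator $\bar G_T(x)$.

For the cross-entropy loss, $\hat\eta_T$ is the average softmax output. For the binary hinge loss, with $D_t=f_{t,1}(x)-f_{t,2}(x)$, it is a ratio of counts:
$$\hat\eta_{T,1}(x)=\frac{\#\{t<T:D_t>-1\}}{\#\{t<T:D_t>-1\}+\#\{t<T:D_t<1\}} .$$

The same linear system gives the transformation of Charoenphakdee et al. (2021) when it is formed from a single score. The focal loss has $g(z,y)=\varphi^\gamma(q_y)(q-e_y)$, where $\varphi^\gamma(v)=(1-v)^\gamma-\gamma(1-v)^{\gamma-1}v\log v$. The solution of $G(z)^\top v=0$ is then $v_y\propto q_y/\varphi^\gamma(q_y)$, which is their formula.

### 4.2 The transformation is consistent

The following is our main result for classification (its proof is given in Appx. A.6).

**Theorem 4.** *Let the loss be admissible, and suppose that $\min_y\eta_y(x)\ge\varepsilon>0$ for almost all $x$. If the loss is not differentiable, suppose also that*
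$$\text{for almost all }x,\text{ the law of }\alpha_0k(x_0,x)\text{ has no atom other than possibly }0.\tag{5}$$
*Then*
$$\lim_{T\to\infty}\mathbb E\,|\hat\eta_T(x)-\eta(x)|_1=0 .$$
*In particular, the expected error of the classifier $\hat y(\hat\eta_T(x))$ converges to the Bayes risk.*

With a constant step, condition (5) holds for the Gaussian and Laplace kernels whenever $\mu$ has a Lebesgue density. It holds for every kernel and every $\mu$ if the step size has an atomless law.

The lower bound on $\eta$ can be enforced by a randomized form of label smoothing. This removes all assumptions on the distribution.

**Corollary 5.** *Let the loss be admissible, $k$ a Gaussian kernel on $\mathbb R^d$, and $\alpha_t$ uniform on $[1,2]$. Fix $\zeta\in(0,1)$, and independently replace each training label by a uniformly random class with probability $\zeta$. Then, for every distribution of $(x,y)$,*
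$$\lim_{T\to\infty}\mathbb E\left|\frac{\hat\eta_T(x)-(\zeta/K)\mathbf 1}{1-\zeta}-\eta(x)\right|_1=0,$$
*and $\hat y(\hat\eta_T(x))$ is Bayes-consistent.*

## 5 The voted perceptron estimates class-posterior probability

In this section, we apply the results to the perceptron loss with $\alpha_t=1$. Eq. (1) is then the classical kernel perceptron. After a mistake, it adds $k_{x_t}$ to the score of the true class and subtracts it from that of the predicted class.

The voted perceptron (Freund and Schapire, 1999) predicts the class with the largest vote share
$$\nu_T(x)=\frac1T\sum_{t<T}e_{\hat y(f_t(x))}.$$
Here $\bar G_T=\mathbf 1\nu_T^\top-I$, so $\hat\eta_T=\nu_T$.

**Corollary 6.** *If $\min_y\eta_y\ge\varepsilon>0$ almost everywhere and (5) holds, then $\mathbb E|\nu_T(x)-\eta(x)|_1\to0$, and the voted perceptron is Bayes-consistent. The error of a single, uniformly chosen iterate converges instead to $1-\mathbb E|\eta(x)|^2$.*

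The last quantity is the limiting error of the nearest neighbor rule (Cover and Hart, 1967). Thus the individual iterates are in general inconsistent, and voting removes all of their excess error. The guarantees of Freund and Schapire (1999) for inseparable data are based on mistake bounds and do not reach the Bayes risk. Gelfand et al. (2010) proved moment matching. We are not aware of an earlier consistency theorem for this algorithm.

The proof of Thm. 2 uses compactness and gives no rate. In the presence of symmetry, a direct argument gives one (see Appx. A.8).

**Theorem 7.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and let $k(x,x')=e^{-|x-x'|}$. Suppose that $\eta$ is $\beta$-Hölder with $0<\beta\le1$, and that $\min_y\eta_y\ge\varepsilon>0$. Then the vote shares of the perceptron satisfy*
$$\mathbb E\,|\nu_T(x)-\eta(x)|_1\le C\,T^{-\beta/(2\beta+2d)},$$
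*where $C$ depends only on $d$, $K$, $\varepsilon$, and the Hölder constant.*

## 6 Discussion

Thm. 2 also applies outside classification. Constant-step quantile updates are used in online conformal prediction, where they give long-run coverage marginally or on prescribed groups (Gibbs and Candès, 2021; Angelopoulos et al., 2025). For i.i.d. data, we obtain long-run coverage conditionally on the input.

**Corollary 8.** *Let $y$ be real and integrable, with a continuous conditional distribution function $F_x$ for almost all $x$. Run Eq. (1) with the pinball loss of level $\tau\in(0,1)$. Then*
$$\lim_{T\to\infty}\mathbb E\,\Big|\frac1T\sum_{t<T}F_x(f_t(x))-\tau\Big|=0.$$

Our results have several limitations. They concern one pass over the data in a kernel model, and we report no experiments. The proof relies on convexity, so it covers neither deep networks nor nonconvex losses, including the focal loss with $\gamma>0$. We do not know whether the lower bound on $\eta$ can be removed without randomizing the labels. Finally, the rate in Thm. 7 is slower than the minimax rate for Hölder functions.

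## 7 Conclusions

We proved that kernel SGD with a non-decaying step size satisfies the optimality condition of the conditional risk on average over time, input by input. Solving this averaged condition recovers the class-posterior probability. The information available from training is therefore not limited by the risk minimizer of the loss. Even the perceptron, whose risk minimizer is zero, yields a consistent probability estimator.

## A Proofs

The letter $C$ denotes constants that do not depend on $T$, on time indices, or on the auxiliary parameters $n$, $\delta$, and $h$.

**Proof index:**

- Sec. A.1: Lem. 9: Moment bounds
- Sec. A.2: Lem. 10: Averages over time windows
- Sec. A.3: Proof of Thm. 2: The averaged gradient vanishes
- Sec. A.4: Proof of Prop. 3: The transformation is stable
- Sec. A.5: Lem. 11: The iterates avoid the kinks
- Sec. A.6: Proof of Thm. 4: Recovering the posterior
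- Sec. A.7: Proofs of Cors. 5, 6, and 8
- Sec. A.8: Proof of Thm. 7: Rate for the voted perceptron

Let $\mathcal F_t$ be generated by the examples and step sizes with index less than $t$. Let $R(f)=\int W_x(f(x))\,\mu(\mathrm dx)\ge0$.

For $r\in L^2(\mu;V)$, set $Sr=\int r(x)k_x\,\mu(\mathrm dx)$, so that $\langle Sr,f\rangle_{\mathbf H}=\langle r,f\rangle_\mu$. Eq. (1) becomes
$$f_{t+1}=f_t-\alpha(Sr_t+\xi_t),\qquad \xi_t=\frac{\alpha_t}{\alpha}\,g(f_t(x_t),y_t)\,k_{x_t}-Sr_t.\tag{6}$$
The $\xi_t$ are uniformly bounded martingale differences in $\mathbf H$. Hence the norm of an average of $n$ consecutive $\xi_t$ is at most $Cn^{-1/2}$ in $L^4(\mathbb P)$, and therefore also in $L^2(\mathbb P)$. The functions $r_t$ and the increments $\|f_{t+1}-f_t\|$ are uniformly bounded as well.

Finally, let $s$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. We write $\mathbb E_T$ for expectations that include $s$.

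### A.1 Lem. 9: Moment bounds

**Lemma 9.** *We have $\mathbb E\|S\bar r_T\|^2\le C/T$. Under condition (a) of Thm. 2, for $0\le j\le T$,*
$$\mathbb E_T\|f_{s+j}\|_{L^1(\mu)}\le C,\qquad \mathbb E_T\|f_{s+j}-f_s\|^2\le Cj .$$

*Proof.* Let $u\in\mathbf H$ be bounded and $\mathcal F_t$-measurable. Expanding the square and using convexity gives
$$\mathbb E\|f_{t+1}-u\|^2\le\mathbb E\|f_t-u\|^2-2\alpha\,\mathbb E[R(f_t)-R(u)]+C.\tag{7}$$
Taking $u=0$ and summing, we obtain for every $m$
$$\mathbb E\|f_m\|^2+2\alpha\sum_{t<m}\mathbb ER(f_t)\le Cm.\tag{8}$$
By Eq. (6), $S\bar r_T=-f_T/(\alpha T)-T^{-1}\sum_{t<T}\xi_t$. This proves the first claim. Eq. (8) with $m=2T$ gives $\mathbb E_TR(f_{s+j})\le C$, and condition (a) gives the second claim.

For the third, apply Eq. (7) with $u=f_s$ at times $s,\dots,s+j-1$:
$$\mathbb E_T\|f_{s+j}-f_s\|^2\le Cj+2\alpha\sum_{i<j}\mathbb E_T[R(f_s)-R(f_{s+i})].$$
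The average over $s$ telescopes. Since $R\ge0$, the $i$-th summand is at most $T^{-1}\sum_{t<i}\mathbb ER(f_t)\le Ci/T\le C$. ∎

### A.2 Lem. 10: Averages over time windows

Let $f^{(n)}_s=n^{-1}\sum_{j<n}f_{s+j}$, and define $r_s^{(n)}$ and $\xi_s^{(n)}$ in the same way.

**Lemma 10.** *Under condition (a) of Thm. 2, the following hold.*

1. *For every $\psi\in L^2(\mu;V)$, $\ \lim_{n}\limsup_{T}\mathbb E_T|\langle r^{(n)}_s,\psi\rangle_\mu|=0$.*
2. *$\limsup_{n}\limsup_{T}\mathbb E_T\langle r^{(n)}_s,f^{(n)}_s\rangle_\mu\le0$.*

*Proof.* Let $T\ge n$. By Eq. (6),
$$f^{(n)}_{s+1}-f^{(n)}_s=\frac{f_{s+n}-f_s}{n}=-\alpha\big(Sr^{(n)}_s+\xi^{(n)}_s\big).\tag{9}$$

**Item 1.** Eq. (9) and Lem. 9 give $\mathbb E_T\|Sr_s^{(n)}\|^2\le C/n$. This proves the claim for $\psi\in\mathbf H$. It extends to all $\psi$ because $\mathbf H$ is dense and $r_s^{(n)}$ is uniformly bounded.

**Item 2.** By Eq. (9),
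$$\|f^{(n)}_{s+1}\|^2-\|f^{(n)}_s\|^2=-2\alpha\langle r^{(n)}_s,f^{(n)}_s\rangle_\mu-2\alpha\langle\xi^{(n)}_s,f^{(n)}_s\rangle_{\mathbf H}+\frac{\|f_{s+n}-f_s\|^2}{n^2}.$$
The average of the left side over $s$ is at least $-\|f_0^{(n)}\|^2/T\ge-Cn^2/T$.

Put $w=f_s^{(n)}-f_s$. The martingale property gives $\mathbb E_T\langle\xi_s^{(n)},f_s\rangle_{\mathbf H}=0$. Therefore
$$\mathbb E_T\langle r^{(n)}_s,f^{(n)}_s\rangle_\mu\le\frac{Cn^2}{T}+\frac Cn+\big|\mathbb E_T\langle\xi_s^{(n)},w\rangle_{\mathbf H}\big|.\tag{10}$$
By Lem. 9, $\mathbb E_T\|w\|^2\le Cn$ and $\mathbb E_T\|w\|_{L^1(\mu)}\le C$. We bound the last term of Eq. (10) by splitting off a finite-dimensional part.

Let $H_0$ be the space of elements $\int\psi(x)k_x\,\mu(\mathrm dx)$ with $\psi$ bounded and real. Every function in $H$ orthogonal to $H_0$ vanishes $\mu$-almost everywhere. Applying this to a countable basis of $H_0^\perp$ shows that $k_x$ lies in the closure of $H_0$ for almost all $x$. Given $\delta>0$, dominated convergence thus provides a finite-dimensional subspace of $H_0$ whose orthogonal projection $P$ satisfies
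$$\int\|(I-P)k_x\|_H^2\,\mu(\mathrm dx)\le\delta^2 .$$
We let $P$ act on $\mathbf H$ coordinatewise.

The vectors $(I-P)\xi_t$ are martingale differences with second moment at most $C\delta^2$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E_T\langle(I-P)\xi_s^{(n)},w\rangle_{\mathbf H}\big|\le C\delta n^{-1/2}\,n^{1/2}=C\delta .$$

The range of $P$ has a finite orthonormal basis in $H_0$, so $\|Pw\|\le C_\delta\|w\|_{L^1(\mu)}$ for a constant $C_\delta$ depending on $P$. Thus $\|Pw\|$ is at most $C_\delta$ in $L^1(\mathbb P)$ and at most $Cn^{1/2}$ in $L^2(\mathbb P)$. By interpolation, it is at most $C_\delta n^{1/4}$ in $L^{4/3}(\mathbb P)$. Hölder's inequality gives
$$\big|\mathbb E_T\langle\xi_s^{(n)},Pw\rangle_{\mathbf H}\big|\le C_\delta\,n^{-1/2}\,n^{1/4}.$$

Insert both bounds in Eq. (10), and let $T\to\infty$, $n\to\infty$, and $\delta\to0$ in this order. ∎

### A.3 Proof of Thm. 2: The averaged gradient vanishes

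*Proof.* It suffices to show that every sequence $T\to\infty$ has a subsequence along which the conclusion holds.

**Step 1: A stationary limit at a random input.** Draw $x\sim\mu$ independently of the training process and of $s$. For $j\ge0$, set
$$\theta=(k_x,W_x),\qquad Z_j=f_{s+j}(x),\qquad \rho_j=r_{s+j}(x),\qquad U_j=f_{s+j+1}-f_{s+j}.$$
We regard $W_x$ as an element of $C(V)$ with the topology of locally uniform convergence. Then $(\theta,(Z_j,\rho_j,U_j)_{j\ge0})$ takes values in a countable product of Polish spaces.

Each coordinate is tight as $T$ varies:

- The law of $\theta$ is fixed.
- $Z_j$ is bounded in $L^1$ by Lem. 9, and $\rho_j$ is bounded.
- $U_j$ is a bounded vector of $V$ times $k_{x_{s+j}}$, whose law is fixed.

We pass to a subsequence that converges in law. We keep the same letters for the limit, write $\theta=(\kappa,W)$ and $U=(U_j)_{j\geq0}$, and denote expectation under the limit by $\mathbb E_\infty$. The limit has three properties.

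(i) Its law is invariant under the shift $j\mapsto j+1$ that fixes $\theta$. Indeed, the laws of $s$ and $s+1$ differ by $1/T$ in total variation. Moreover, $\mathbb E_\infty|Z_0|<\infty$ by Fatou's lemma.

(ii) Almost surely, $Z_{j+1}-Z_j=\langle U_j,\kappa\rangle_H$ coordinatewise. This relation holds before the limit and defines a closed set.

(iii) Almost surely, $W$ is differentiable at $Z_0$ and $\rho_0=\nabla W(Z_0)$. Indeed, the relation $\rho_0\in\partial W(Z_0)$ defines a closed set, $W$ is differentiable outside $N$, and $Z_0\notin N$ almost surely by Eq. (3) and the portmanteau theorem.

Let $Z^{(n)}$ and $\rho^{(n)}$ be the averages over $j<n$, and let $\mathcal I$ be the invariant $\sigma$-field of the shift. By Birkhoff's ergodic theorem, almost surely and in $L^1$,
$$Z^{(n)}\to\bar Z=\mathbb E_\infty[Z_0\mid\mathcal I],\qquad \rho^{(n)}\to\bar\rho=\mathbb E_\infty[\rho_0\mid\mathcal I].$$
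We will prove that $\bar\rho=0$.

**Step 2: $\mathbb E_\infty[\bar\rho\mid\theta,U]=0$.** Let $\psi(\theta)\in V$ and $\chi(U)\in[-1,1]$ be bounded continuous functions. Before the limit, $x$ is independent of the training process, so
$$\big|\mathbb E_T[\chi(U)\,\psi(\theta)^\top\rho^{(n)}]\big|\le\mathbb E_T\big|\langle r_s^{(n)},\psi\circ\theta\rangle_\mu\big| .$$
Let $T\to\infty$ and then $n\to\infty$. Item 1 of Lem. 10 gives $\mathbb E_\infty[\chi(U)\psi(\theta)^\top\bar\rho]=0$. Such products determine the conditional expectation.

**Step 3: $\mathbb E_\infty[\bar\rho^\top\bar Z]\le0$.** By convexity, $\rho_j^\top Z_j\ge W(Z_j)-W(0)\ge-W(0)$. Also $|Z^{(n)}-Z_j|\le Cn$ for $j<n$. Hence, before the limit,
$$(\rho^{(n)})^\top Z^{(n)}+W(0)+Cn\ge0 .$$
This variable converges in law, and $W(0)$ has a fixed finite mean. Fatou's lemma gives
$$\mathbb E_\infty\big[(\rho^{(n)})^\top Z^{(n)}\big]\le\limsup_T\,\mathbb E_T\langle r_s^{(n)},f_s^{(n)}\rangle_\mu .$$
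As $n\to\infty$, the left side tends to $\mathbb E_\infty[\bar\rho^\top\bar Z]$, because $\rho^{(n)}$ converges boundedly and $Z^{(n)}$ converges in $L^1$. Item 2 of Lem. 10 proves the claim.

**Step 4: The smoothed risk.** By (ii), the centered scores $Y_j=Z_j-\bar Z=\lim_n(Z_j-Z^{(n)})$ are functions of $(\theta,U)$. So is the random function
$$\Phi(a)=\limsup_{n\to\infty}\frac1n\sum_{j<n}W(a+Y_j),\qquad a\in V .$$
Fix a regular conditional distribution given $\mathcal I$. For each $v\in V$, the ergodic theorem gives almost surely
$$\Phi(\bar Z+v)=\mathbb E_\infty[W(Z_0+v)\mid\mathcal I].$$
Both sides are Lipschitz in $v$, so almost surely this holds for all $v$ at once. In particular, $\Phi$ is finite and convex. By (iii) and dominated convergence, the right side is differentiable at $v=0$. Thus $\Phi$ is almost surely differentiable at $\bar Z$, with
$$\nabla\Phi(\bar Z)=\bar\rho .$$

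**Step 5: Monotonicity.** Let $(\bar Z',\bar\rho')$ be a conditionally independent copy of $(\bar Z,\bar\rho)$ given $(\theta,U)$. The two copies share the same $\Phi$. By Steps 2 and 3,
$$\mathbb E_\infty\big[(\bar\rho-\bar\rho')^\top(\bar Z-\bar Z')\big]=2\,\mathbb E_\infty[\bar\rho^\top\bar Z]\le0 .$$
The integrand on the left equals
$$\big[\Phi(\bar Z')-\Phi(\bar Z)-\bar\rho^\top(\bar Z'-\bar Z)\big]+\big[\Phi(\bar Z)-\Phi(\bar Z')-\bar\rho'^\top(\bar Z-\bar Z')\big].$$
Both brackets are nonnegative by convexity, so both vanish almost surely.

The vanishing of the first bracket means that the tangent plane of $\Phi$ at $\bar Z$ also touches $\Phi$ at $\bar Z'$. Hence $\bar\rho$ is a subgradient of $\Phi$ at $\bar Z'$. Since $\Phi$ is differentiable there, $\bar\rho=\bar\rho'$. A variable that equals its conditionally independent copy equals its conditional mean. By Step 2, $\bar\rho=0$.

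**Step 6: Conclusion.** For fixed $n$, the function $\bar r_T$ differs uniformly by at most $Cn/T$ from $T^{-1}\sum_{t<T}r_t^{(n)}$. Along the subsequence, therefore,
$$\limsup_T\,\mathbb E\int|\bar r_T|\,\mathrm d\mu\le\lim_T\mathbb E_T|\rho^{(n)}|=\mathbb E_\infty|\rho^{(n)}| .$$
The right side tends to $\mathbb E_\infty|\bar\rho|=0$ as $n\to\infty$. ∎

### A.4 Proof of Prop. 3: The transformation is stable

*Proof.* The matrix $\bar G$ has nonnegative off-diagonal entries and zero row sums. It is the generator of a finite Markov chain, so it has a stationary distribution $\pi\in\Delta^K$.

Let $\nu_j$ be the fraction of the averaged scores whose predicted class is $j$. Admissibility gives $\bar G_{yj}\ge c\nu_j$ for $y\ne j$. Hence $A=\bar G-c(\mathbf 1\nu^\top-I)$ is also a generator.

If $\sum_ju_j=0$, then $\bar G^\top u=A^\top u-cu$, and
$$|\bar G^\top u|_1\ge\sum_j\Big[(c+|A_{jj}|)|u_j|-\sum_{y\ne j}A_{yj}|u_y|\Big]=c|u|_1 .$$
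Taking $u=v-\pi$ proves both the inequality and uniqueness. ∎

### A.5 Lem. 11: The iterates avoid the kinks

**Lemma 11.** *Let the loss be admissible and of hinge type. Suppose that $\min_y\eta_y\ge\varepsilon$ almost everywhere and that (5) holds. Then Eq. (3) holds for every finite union $N$ of hyperplanes $\{z_i-z_j=b\}$ with $i\neq j$.*

*Proof.* It suffices to treat one hyperplane. Fix $x$, and set
$$B_t=f_{t,i}(x)-f_{t,j}(x)-b,\qquad J_t=\alpha_tk(x_t,x).$$
Then $B_{t+1}=B_t-m_tJ_t$, where $m_t=g_i(f_t(x_t),y_t)-g_j(f_t(x_t),y_t)$ lies in a fixed finite set $\mathcal M$. The variable $J_t$ is independent of $\mathcal F_t$.

Entering the interval $(-\delta,\delta)$ from outside requires a nonzero jump. Given $\mathcal F_t$, this has probability at most
$$p_{\rm in}=\sum_{m\in\mathcal M\setminus\{0\}}\ \sup_{a\in\mathbb R}\mathbb P\big(J_0\ne0,\ |mJ_0-a|<\delta\big).$$

Next, at least one of the classes $i,j$ differs from $\hat y(f_t(x_t))$. Given $\mathcal F_t$, $x_t$, and $\alpha_t$, that class is the label with probability at least $\varepsilon$. In that case $|m_t|\ge c$ by admissibility. So the conditional probability of leaving $(-\delta,\delta)$ is at least
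$$p_{\rm out}=\varepsilon\,\mathbb P(c|J_0|\ge2\delta).$$

Let $P_t=\mathbb P(|B_t|<\delta)$. We have shown $P_{t+1}\le(1-p_{\rm out})P_t+p_{\rm in}$. Summing gives, whenever $p_{\rm out}>0$,
$$\frac1T\sum_{t<T}P_t\le\frac{p_{\rm in}+1/T}{p_{\rm out}}.\tag{11}$$

As $\delta\to0$, condition (5) gives $p_{\rm in}\to0$, because a finite atomless measure on $\mathbb R$ has a uniformly continuous distribution function. Meanwhile, $p_{\rm out}\to\varepsilon\,\mu\{k_x\ne0\}$.

This limit is positive for almost all $x$. To see this, let $E$ be the set of $x$ for which $k_x=0$ almost everywhere. Then $\|\int_Ek_x\,\mathrm d\mu\|_H^2=\int_E\int_Ek\,\mathrm d\mu\,\mathrm d\mu=0$. Thus $\mathbf 1_E$ is orthogonal to $H$ in $L^2(\mu)$, and density gives $\mu(E)=0$.

Therefore Eq. (3) holds conditionally on almost every $x$. The averages are bounded by one, so the reverse Fatou lemma and dominated convergence let us integrate over $x$. ∎

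### A.6 Proof of Thm. 4: Recovering the posterior

*Proof.* We first verify condition (a) of Thm. 2. Let $z\in V\setminus\{0\}$, and let $y$ index a smallest entry of $z$. Then $y\ne\hat y(z)$, and admissibility gives
$$\ell(z,y)-\ell(0,y)=\int_0^1\sum_{j\ne y}G_{yj}(uz)\,(z_j-z_y)\,\mathrm du\ge c\,(\max_jz_j-\min_jz_j)\ge\frac{c|z|}{\sqrt K}.$$
Since the loss is nonnegative, $W_x(z)\ge\varepsilon c|z|/\sqrt K$.

Condition (b) holds with $N=\emptyset$ for a differentiable loss, and by Lem. 11 otherwise. Prop. 3 and Thm. 2 now give
$$\mathbb E|\hat\eta_T(x)-\eta(x)|_1\le c^{-1}\,\mathbb E|\bar G_T(x)^\top\eta(x)|_1=c^{-1}\,\mathbb E|\bar r_T(x)|_1\to0 .$$
Finally, the excess classification error at $x$ is $\max_y\eta_y(x)-\eta_{\hat y(\hat\eta_T(x))}(x)$, which is at most $|\hat\eta_T(x)-\eta(x)|_1$. ∎

### A.7 Proofs of Cors. 5, 6, and 8

*Proof of Cor. 5.* The randomized labels have posterior $(1-\zeta)\eta+(\zeta/K)\mathbf 1$, whose entries are at least $\zeta/K$. Condition (5) holds because $\alpha_0$ is atomless and independent of $x_0$. Apply Thm. 4 and invert the affine map. The inversion does not change the predicted class. ∎

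*Proof of Cor. 6.* The first two claims are Thm. 4 with $\hat\eta_T=\nu_T$. The error of a uniformly chosen iterate is $1-\mathbb E[\nu_T(x)^\top\eta(x)]$, which tends to $1-\mathbb E|\eta(x)|^2$. ∎

*Proof of Cor. 8.* The pinball loss is $\ell(z,y)=\tau(y-z)_++(1-\tau)(z-y)_+$. Its conditional risk is differentiable, with derivative $F_x(z)-\tau$. It is bounded below by $\min(\tau,1-\tau)\,(|z|-\mathbb E[|y|\mid x])$. Apply Thm. 2 with $V=\mathbb R$ and $N=\emptyset$. ∎

### A.8 Proof of Thm. 7: Rate for the voted perceptron

*Proof.* The integral operator of $k$ is diagonal in spherical harmonics. Its eigenvalue at degree $l$ satisfies $\lambda_l\ge C^{-1}(1+l)^{-d}$ (Geifman et al., 2020). In particular, $H$ is dense in $L^2(\mu)$. Condition (a) was verified in Sec. A.6, so Lem. 9 applies.

For $0<h\le1$, let $M$ be the heat operator on the sphere at time $h^2$. It is a symmetric Markov operator with eigenvalues $e^{-l(l+d-2)h^2}$. Hence it is also self-adjoint on $H$, with $0\preceq M\preceq I$.

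Given $x$, draw $x'$ from the transition law of $M$. The eigenvalue at degree one gives $\mathbb E[|x-x'|^2\mid x]\le2(d-1)h^2$. Consequently,
$$\|(I-M)\eta\|_\infty\le Ch^\beta,\qquad\langle k_x,(I-M)k_x\rangle_H=1-\mathbb E[k(x,x')\mid x]\le Ch .\tag{12}$$

**Step 1: Nearby inputs usually receive the same vote.** Let $Q_t=\langle f_t,(I-M)f_t\rangle_{\mathbf H}\ge0$. By Eqs. (1) and (12),
$$\mathbb EQ_{t+1}\le\mathbb EQ_t-2\,\mathbb E\langle r_t,(I-M)f_t\rangle_\mu+Ch .$$
Since $Q_0=0$, summing gives $\mathbb E_T\langle r_s,(I-M)f_s\rangle_\mu\le Ch$.

Write $\hat y_t(x)=\hat y(f_t(x))$, so that $r_t=e_{\hat y_t}-\eta$. By the symmetry of $M$, Eq. (12), and Lem. 9, we have $\mathbb E_T|\langle\eta,(I-M)f_s\rangle_\mu|\le Ch^\beta$. Therefore
$$\mathbb E_T\big[f_{s,\hat y_s(x)}(x)-f_{s,\hat y_s(x')}(x)\big]=\mathbb E_T\langle(I-M)e_{\hat y_s},f_s\rangle_\mu\le Ch^\beta .\tag{13}$$
The integrand on the left is nonnegative. If $\hat y_s(x)\ne\hat y_s(x')$, it is at least $\delta$ unless two entries of $f_s(x)$ differ by less than $\delta$.

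For $d\geq3$, the variable $k(x_0,x)$ has a bounded density and is at least $e^{-2}$. In Eq. (11), we thus have $p_{\rm in}\le C\delta$ and $p_{\rm out}=\varepsilon$ for $\delta\le e^{-2}/2$. So two entries of $f_s(x)$ differ by less than $\delta$ with probability at most $C(\delta+1/T)$. This bound is trivial for larger $\delta$. Markov's inequality in Eq. (13), with $\delta=h^{\beta/2}$, gives
$$\mathbb P\big(\hat y_s(x)\ne\hat y_s(x')\big)\le C(h^{\beta/2}+1/T).$$
Since $\bar r_T=\nu_T-\eta$, this and Eq. (12) imply
$$\mathbb E\|(I-M)\bar r_T\|_{L^1(\mu)}\le C(h^{\beta/2}+1/T).$$

**Step 2: The smoothed error is small.** Expanding in spherical harmonics gives
$$\|M\bar r_T\|_{L^2(\mu)}\le\sup_l\frac{e^{-l(l+d-2)h^2}}{\sqrt{\lambda_l}}\,\|S\bar r_T\|\le Ch^{-d/2}\|S\bar r_T\| .$$
By Lem. 9, its expectation is at most $Ch^{-d/2}T^{-1/2}$.

Adding the bounds from the two steps and taking $h=T^{-1/(\beta+d)}$ proves the theorem. ∎
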